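# The Approximability of Networked Restless Bandits Decays Exponentially with the Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

Networked restless multi-armed bandits (NRMABs), proposed by Zhang, Sun and Wang, couple two-state arms through an independent cascade. When the value function is submodular, hill-climbing solves one Bellman update within a factor $1-1/e$. We determine how much of this guarantee can extend to a whole policy. For monotone arms, unit rewards and a nonempty initial state, the best polynomial-time ratio at horizon $T$ is $2^{-\Theta(T)}$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. The lower bound holds on undirected graphs with identical deterministic arms. It also gives $n^{-\Omega(1)}$ hardness on $n$ nodes for every fixed discount factor in $(0,1)$, so no efficient policy has a constant guarantee. On directed graphs, it is NP-hard to beat $(1-1/e)^T$ for every $T$. Conversely, a linear program estimates the optimum within essentially $2^{-T}$ and yields a policy with ratio essentially $5^{-T}$, for every budget and without a submodular value function.

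## 1 Introduction

Health programs decide repeatedly whom to treat with a limited budget, and the benefit of a treatment can spread to the recipient's contacts. Zhang, Sun and Wang (2025) model this as an NRMAB. In each step a planner treats $k$ of $n$ nodes, the nodes change state independently, and an independent cascade runs on an undirected graph. They show that a submodular value function gives a submodular Q-function, so that hill-climbing finds a $(1-1/e)$-approximate action. They also state this factor as a guarantee for the resulting policy.

However, a guarantee for one update does not bound the return of a policy. The value function need not stay submodular, and the losses of successive updates may multiply. This leaves open whether a better algorithm can keep a constant ratio over time. It also leaves open whether any ratio independent of $n$ and $k$ is possible at a fixed horizon.

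We answer both questions. First, **the losses multiply for every efficient algorithm**. We build a *relay*, a series of stages that activity must cross in order, where crossing each stage quickly requires solving a hard covering problem. On undirected graphs this gives hardness $e^{-\Omega(T)}$ at horizon $T$, and polynomial hardness for the discounted objective of Zhang et al. On directed graphs the full factor $1-1/e$ is lost in every step.

Second, **a constant loss per step is achievable**. Every activation can be attributed to a sequence of treatments with at most one treatment per step. We write a linear program over these sequences and round it with $k$ particles. A second moment at most doubles in each step, which bounds the integrality gap by $2^T$. For estimating the optimum on directed graphs, the best factor per step therefore lies between $1/2$ and $1-1/e$.

## 2 Related Works

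**Restless and networked bandits.** Solving general restless bandits is PSPACE-hard (Papadimitriou and Tsitsiklis, 1999), and some multi-state variants are hard to approximate (Guha et al., 2010). Herlihy and Dickerson (2023) give a heuristic for a different form of network spillover. Raman et al. (2024) prove $1-1/e$ hardness for bandits with a global submodular reward, using a single step. We know of no earlier horizon-dependent lower bound for NRMABs.

**Independent cascade model.** One-shot influence maximization has threshold $1-1/e$ on directed graphs (Kempe et al., 2003; Feige, 1998). On undirected graphs greedy does strictly better (Khanna and Lucier, 2014), but the problem remains APX-hard (Schoenebeck and Tao, 2019). A single stage of our undirected relay is in the spirit of the latter result. Kempe et al. obtain polynomial hardness from non-submodular diffusion rules, whereas all our cascades are submodular. Adaptive seeding (Seeman and Singer, 2013) has two stages with independent arrivals, and admits a $(1-1/e)^2$ approximation (Badanidiyuru et al., 2016). Our algorithm handles any fixed number of steps, with availability correlated by cascades.

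**Greedy value iteration.** Satsangi et al. (2015) and David et al. (2016) analyze greedy Bellman updates in other models, under exact or approximate submodularity. David et al. compare with the optimum at discount $(1-1/e)\gamma$, and our Theorem 3 uses the same form of benchmark.

**Rounding and particle methods.** Path variables with top-down rounding go back to Garg et al. (2000) and Bateni et al. (2009). Our moment recursion is related to analyses of conditional particle filters (Lindsten et al., 2015; Andrieu et al., 2018). Planning on sampled transitions follows Kearns et al. (2002).

## 3 Problem Setting

### 3.1 Arms and Cascades

A state $s\subseteq\mathcal V$ is the set of active nodes, where $|\mathcal V|=n$. An action is a set $A$ of at most $k$ treated nodes. In one step, each node $v$ independently becomes a *seed* with probability $P_v(s_v,a_v)$, where $s_v$ and $a_v$ indicate membership in $s$ and $A$. Each edge $e$ is independently *live* with probability $w_e\in(0,1)$. The next state consists of the nodes reachable from a seed along live edges. All coins are fresh in each step, and the planner observes only states. Graphs are undirected unless stated otherwise.

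**Assumption 1 (Monotone arms).** Each $P_v$ is nondecreasing in both arguments.

Zhang et al. assume monotonicity in the action. Monotonicity in the state is also standard (Herlihy and Dickerson, 2023; Raman et al., 2024), and imposing it only strengthens a lower bound. Under Assumption 1, requiring exactly $k$ treatments does not change the optimum.

A *retention arm* has $P_v(s,a)=sa$. It becomes a seed exactly when it is active and treated.

### 3.2 Objective and Approximation

Nodes have rewards $r(v)\ge0$. Write $r(s)=\sum_{v\in s}r(v)$ and $R=r(\mathcal V)$. From a given initial state $s_0$, define
$$V^\pi_{T,\gamma}=\mathbb E_\pi\sum_{t=0}^T\gamma^t r(s_t),\qquad V^*_{T,\gamma}=\max_\pi V^\pi_{T,\gamma}.$$
The objective of Zhang et al. is $V^*_{\infty,\gamma}$. All parameters are rational.

An instance is *unweighted* if $r\equiv1$ and $s_0\ne\varnothing$, so that every return is at least 1. An estimate has *ratio* $\rho$ if it lies in $[\rho V^*,V^*]$, and a policy has ratio $\rho$ if its return does. A policy is *efficient* if its training and each of its decisions take randomized polynomial time.

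## 4 Methodology

### 4.1 Hardness on Undirected Networks

**Theorem 1 (Undirected hardness).** *Consider unweighted undirected instances in which every arm is a retention arm.*

*(a) There are absolute constants $c>0$ and $T_0$ such that, for every fixed $T\ge T_0$, estimating $V^*_{T,1}$ with ratio $e^{-cT}$ is NP-hard.*

*(b) For every fixed $\gamma\in(0,1)$ there is $c_\gamma>0$ such that estimating $V^*_{\infty,\gamma}$ with ratio $n^{-c_\gamma}$ is NP-hard.*

*(c) If $T$ is given in unary, estimating $V^*_{T,1}$ with ratio $n^{-1+\varepsilon}$ is NP-hard for every $\varepsilon\in(0,1)$.*

*No efficient policy attains any of these ratios unless $\mathrm{NP}\subseteq\mathrm{BPP}$.*

*Proof sketch.* (Full proof in Appendix A.1.) We place copies of a vertex cover instance between consecutive hubs and attach many leaves to the last hub. Treatment only retains active nodes, so the planner cannot skip a stage. Retaining a vertex cover raises the chance of reaching the next hub by a small constant factor over retaining any set that is far from a cover. Hubs are cut vertices, so the crossing times add and the discount losses multiply. ∎

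### 4.2 A Factor $1-1/e$ per Step on Directed Networks

**Theorem 2 (Directed hardness).** *Fix $T\ge1$, $\gamma\in(0,1]$ and $\varepsilon>0$. On unweighted directed instances with monotone arms, estimating $V^*_{T,\gamma}$ with ratio $(1-1/e)^T+\varepsilon$ is NP-hard. No efficient policy attains this ratio unless $\mathrm{NP}\subseteq\mathrm{BPP}$.*

*Proof sketch.* (Full proof in Appendix A.2.) We use $L\gg T$ stages, each a maximum coverage instance with a weak exit. When the cascade stalls, the planner retains $k$ sets and retries. Almost all successful trajectories spend their $T$ steps at $T$ different stages. Their probability is proportional to a product of $T$ coverage values. ∎

### 4.3 A Relaxation over Threads

An algorithm for monotone arms cannot rely on a submodular value function. For example, take retention arms that point, with weight close to 1, to the sets $a=\{1,2\}$, $b=\{3,4\}$, $c=\{1,3\}$ and $d=\{2\}$. With $k=2$, the best coverage is 3 from the states $\{c,d\}$, $\{a,c,d\}$ and $\{b,c,d\}$, but it is 4 from $\{a,b,c,d\}$.

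Let $\omega_t$ collect the coins of step $t$. These are the live edges and independent uniform variables $U_v\in[0,1)$, where $v$ is a seed if $U_v<P_v(s_v,a_v)$. Only finitely many outcomes are distinguishable. The next state $\Phi(s,A,\omega_t)$ is monotone in $s$ and $A$.

**Definition 1 (Threads).** A *thread* is a possibly empty sequence $\theta=((t_1,v_1),\dots,(t_\ell,v_\ell))$ with $0\le t_1<\dots<t_\ell<T$. Its last time is $t(\theta)$, with $t(\varnothing)=-1$. Given the coins, $\theta$ *reaches* $(t,v)$ if performing only the treatments in $\theta$ makes $v$ active at time $t$.

We use *budget indices* $t\in\{0,\dots,T-1\}$ and *reward indices* $z=(t,v)$ with $0\le t\le T$. The time of an index $j$ is written $|j|$.

**Definition 2 (Flows).** A *flow* consists of the following nonnegative functions of the coins:

- $x_\theta$ for $\theta\ne\varnothing$, depending only on the coins before step $t(\theta)$;
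- $y_{\theta,z}$ for $t(\theta)<|z|$, depending only on the coins before step $|z|$, and zero unless $\theta$ reaches $z$.

Write $\phi\succeq\theta$ if $\theta$ is a prefix of $\phi$, and $\phi\succ\theta$ if it is a proper prefix. The *loads* of $\theta$ are
$$M_t(\theta)=\frac1k\sum_{\phi\succ\theta,\ t(\phi)=t}x_\phi,\qquad M_z(\theta)=\sum_{\phi\succeq\theta}y_{\phi,z}.$$
For every outcome of the coins, a flow must satisfy
$$M_j(\theta)\le x_\theta\quad\text{for all }\theta\neq\varnothing\text{ and all }j.\tag{1}$$
The *root loads* are $M_j=M_j(\varnothing)$. We define $\mathrm{LP}(b,\beta)$ as the maximum of $\sum_{t,v}\beta^t r(v)\,\mathbb E M_{(t,v)}$ over flows that satisfy $M_j\le b^{|j|}$ for all $j$ and all outcomes.

### 4.4 Planning with Threads

**Algorithm 1: Thread-LP Policy**

1. For each step $t<T$, sample a list of coin vectors. In the *empirical model*, $\omega_t$ is uniform on this list.
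2. At each time $t<T$, solve $\mathrm{LP}(2,\gamma/5)$ for the remaining steps of the empirical model. Start from the observed state $s_t$, with the clock reset to 0.
3. Make $k$ independent draws. Each gives node $v$ with probability $x_{(0,v)}/k$, and gives nothing with the remaining probability.
4. Treat the nodes drawn.

**Theorem 3 (Matching algorithm).** *Let the arms be monotone and the graph directed or undirected. Let $\gamma\in(0,1]$ and $\delta\in(0,1/2)$. In time $(nT/\delta)^{O(T)}$ times a polynomial in the input length:*

*(a) one can compute a number that lies in $[V^*_{T,\gamma/2}-\delta R,\ V^*_{T,\gamma}+\delta R]$ with probability at least $1-\delta$;*

*(b) Algorithm 1 achieves $V^\pi_{T,\gamma}\ge V^*_{T,\gamma/5}-\delta R$.*

*Proof sketch.* (Full proof in Appendices A.3–A.5.) Every deterministic policy defines a flow. To round one step, we sample $k$ first treatments and give each its conditional flow. Root loads keep their expectations, and (1) bounds each sample's contribution. The mixed second moments of the loads at most double per step, which gives (a). For (b), the slack $2^{|j|}$ makes the fluctuations of all future loads summable. We can then restore feasibility at a cost of a factor 5 and solve again from the observed state. ∎

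## 5 Results & Discussion

### 5.1 Dependence on the Horizon

We have $V^*_{T,\gamma/b}\ge b^{-T}V^*_{T,\gamma}$ for $b\ge1$. On unweighted instances, taking $\delta=\varepsilon5^{-T}/(2n)$ therefore makes Theorem 3 multiplicative. The table summarizes the bounds for such instances.

| Setting | Achievable ratio | NP-hard ratio |
|---|---|---|
| Fixed $T\ge T_0$, $\gamma=1$, undirected | estimate $(1-\varepsilon)2^{-T}$, policy $(1-\varepsilon)5^{-T}$ | $e^{-cT}$ |
| Fixed $T$ and $\gamma$, directed | the same | $(1-1/e)^T+\varepsilon$ |
| $T$ in the input, $\gamma=1$, retention arms | $1/n$, by retaining one node | $n^{-1+\varepsilon}$ |
| $T=\infty$, fixed $\gamma\in(0,1)$ | $\Omega(n^{-d_\gamma})$ with $d_\gamma<1$, in time $n^{O(\log n)}$ | $n^{-c_\gamma}$ |

### 5.2 The Discounted Objective

**Corollary 4.** *Fix $\gamma\in(0,1)$ and let $d_\gamma=\ln5/\ln(5/\gamma)$. On unweighted monotone instances, a quasi-polynomial-time policy has ratio $\Omega(n^{-d_\gamma})$ for $V^*_{\infty,\gamma}$.*

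*Proof.* Take $T=\lceil\ln n/\ln(5/\gamma)\rceil$, so that $n\gamma^T\le5^T\le5n^{d_\gamma}$. Since $V^*_{T,\gamma/5}\ge1$,
$$V^*_{\infty,\gamma}\le5^TV^*_{T,\gamma/5}+\frac{n\gamma^T}{1-\gamma}\le\frac{10\,n^{d_\gamma}}{1-\gamma}V^*_{T,\gamma/5}.$$
Apply Theorem 3(b) with $\delta=1/(4n)$. ∎

Thus Theorem 1(b) cannot be strengthened to $n^{-1+\varepsilon}$ for all $\varepsilon$, unless NP has randomized quasi-polynomial algorithms.

### 5.3 Consequences for Hill-Climbing

The single-update guarantee of Zhang et al. is consistent with our results. It cannot be extended to a constant guarantee on the discounted return of any efficient policy unless $\mathrm{NP}\subseteq\mathrm{BPP}$. This includes hill-climbing on any Q-network trained in polynomial time. Our bounds do not concern exponential-time tabular methods or the convergence of value iteration.

## 6 Conclusion & Future Work

Efficient planning in monotone NRMABs must lose a constant factor per step, and at every fixed horizon a constant factor per step suffices. We have not determined the exact constant. For estimates on directed graphs it lies in $[1/2,\,1-1/e]$. Our undirected constant $c$ is very small and has not been optimized. It is also open whether a policy that observes only states can attain $2^{-T}$ efficiently.

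## References

- P. Alimonti, V. Kann. Some APX-completeness results for cubic graphs. *Theoret. Comput. Sci.*, 2000.
- C. Andrieu, A. Lee, M. Vihola. Uniform ergodicity of the iterated conditional SMC and geometric ergodicity of particle Gibbs samplers. *Bernoulli*, 2018.
- S. Arora, C. Lund, R. Motwani, M. Sudan, M. Szegedy. Proof verification and the hardness of approximation problems. *JACM*, 1998.
- A. Badanidiyuru, C. Papadimitriou, A. Rubinstein, L. Seeman, Y. Singer. Locally adaptive optimization: adaptive seeding for monotone submodular functions. *SODA*, 2016.
- M. Bateni, M. Charikar, V. Guruswami. MaxMin allocation via degree lower-bounded arborescences. *STOC*, 2009.
- P. Berman, M. Karpinski. On some tighter inapproximability results. *ICALP*, 1999.
- Y. David, D. Di Castro, Z. Karnin. One-shot session recommendation systems with combinatorial items. arXiv:1607.01381, 2016.
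- U. Feige. A threshold of ln n for approximating set cover. *JACM*, 1998.
- N. Garg, G. Konjevod, R. Ravi. A polylogarithmic approximation algorithm for the group Steiner tree problem. *J. Algorithms*, 2000.
- S. Guha, K. Munagala, P. Shi. Approximation algorithms for restless bandit problems. *JACM*, 2010.
- C. Herlihy, J. Dickerson. Networked restless bandits with positive externalities. *AAAI*, 2023.
- M. Kearns, Y. Mansour, A. Ng. A sparse sampling algorithm for near-optimal planning in large Markov decision processes. *Machine Learning*, 2002.
- D. Kempe, J. Kleinberg, É. Tardos. Maximizing the spread of influence through a social network. *KDD*, 2003.
- S. Khanna, B. Lucier. Influence maximization in undirected networks. *SODA*, 2014.
- F. Lindsten, R. Douc, E. Moulines. Uniform ergodicity of the particle Gibbs sampler. *Scand. J. Statist.*, 2015.
- C. Papadimitriou, J. Tsitsiklis. The complexity of optimal queuing network control. *Math. Oper. Res.*, 1999.
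- N. Raman, Z. R. Shi, F. Fang. Global rewards in restless multi-armed bandits. arXiv:2406.00738, 2024.
- Y. Satsangi, S. Whiteson, F. Oliehoek. Exploiting submodular value functions for faster dynamic sensor selection. *AAAI*, 2015.
- G. Schoenebeck, B. Tao. Influence maximization on undirected graphs: towards closing the (1−1/e) gap. *EC*, 2019.
- L. Seeman, Y. Singer. Adaptive seeding in social networks. *FOCS*, 2013.
- H. Zhang, Z. Sun, K. Wang. Networked restless multi-arm bandits with reinforcement learning. arXiv:2512.06274, 2025.

## A Technical Appendices and Supplementary Material

Each reduction below gives computable bounds on the optimum in the YES and NO cases. Their quotient is below the claimed ratio by at least a constant factor. Returns lie between 1 and a polynomial in the input length, so simulation estimates the return of an efficient policy to any constant relative error. For $T=\infty$ we truncate after $O(\log n)$ steps. The claims about policies in Theorems 1 and 2 therefore follow from the same reductions.

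### A.1 Full Proof of Theorem 1

We use the gap hardness of bounded-degree vertex cover (Arora et al., 1998; Berman and Karpinski, 1999; Alimonti and Kann, 2000). There is a constant $\eta\in(0,1)$ such that, given a simple graph $H$ with $m$ vertices and maximum degree at most 3, and an integer $K$, it is NP-hard to distinguish:

- **YES:** $H$ has a vertex cover of size at most $K$.
- **NO:** every vertex cover has size at least $K+1+\eta m$.

Since $H$ is 4-colorable, we may assume $K\le3m/4$. By taking disjoint copies, we may assume that $m$ exceeds any given constant. Let $u(B)$ count the edges of $H$ with no endpoint in $B$. In the NO case, $u(B)\ge\eta m$ whenever $|B|\le K+1$.

**Construction.** Take $\gamma=1$ for parts (a) and (c). Set
$$\zeta=\gamma\eta/320,\qquad\lambda=\zeta^3,$$
and assume $m\ge\zeta^{-2}$. Create hubs $h_0,\dots,h_L$. Stage $i\in\{1,\dots,L\}$ contains a copy $H_i$ of $H$ whose edges have weight $1/2$. Each $v\in H_i$ has

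- an *entry edge* to $h_{i-1}$ of weight $1-\zeta2^{\deg_H(v)-3}$;
- an *exit edge* to $h_i$ of weight $\lambda/m$.

Attach $N$ leaves to $h_L$ by edges of weight $1/2$. There are $n_0=L(m+1)+1$ other nodes. All arms are retention arms, $k=K+1$ and $s_0=\{h_0\}$. We choose $L$ and $N$ below.

**One attempt.** For $B\subseteq H_i$, let $q(B)$ be the probability that live edges of stage $i$ connect $\{h_{i-1}\}\cup B$ to $h_i$. Let $X$ count the vertices of $H_i$ that are not connected to $\{h_{i-1}\}\cup B$ by live non-exit edges. Then
$$q(B)=\mathbb E\big[1-(1-\lambda/m)^{m-X}\big],$$
which lies between $\lambda(1-\mathbb EX/m)-\lambda^2/2$ and $\lambda(1-\mathbb EX/m)$.

A vertex counts toward $X$ exactly when its live component within $H_i$ avoids $B$ and has no live entry edge. We split $\mathbb EX$ by component size.

- A singleton $v\notin B$ contributes $2^{-\deg v}\cdot\zeta2^{\deg v-3}=\zeta/8$.
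- An edge $vw$ that avoids $B$ contributes $2\cdot2^{-(\deg v+\deg w-1)}\cdot\zeta^22^{\deg v+\deg w-6}=\zeta^2/16$.
- Larger components contribute at most $\zeta^3m$ in total, since each needs at least three dead entry edges.

Hence
$$\frac{q(B)}\lambda=1-\frac\zeta8\Big(1-\frac{|B|}m\Big)-\frac{\zeta^2u(B)}{16m}-\epsilon_B,\qquad0\le\epsilon_B\le2\zeta^3.\tag{2}$$
Put $a=1-\zeta(1-K/m)/8$ and define
$$q_Y=\lambda\Big(a-\frac{\eta\zeta^2}{40}\Big),\qquad q_N=\lambda\Big(a-\frac{\eta\zeta^2}{20}\Big),$$
$$p_N=\lambda\Big(1-\frac\zeta8-\frac{\zeta^2u(\varnothing)}{16m}\Big),\qquad p_Y=p_N-2\lambda\zeta^3.$$
All four numbers lie in $[\lambda/2,\lambda]$, and $p_Y\le q(\varnothing)\le p_N$.

**Crossing times.** For $i\ge1$, let $\sigma_i$ be the first time $h_i$ is active, and put $\sigma_0=1$. Let $\tau_i=\sigma_i-\sigma_{i-1}$. Define nonnegative integer variables $D_Y$ and $D_N$ by
$$\Pr(D_\bullet>j)=(1-p_\bullet)(1-q_\bullet)^j,\qquad j\ge0.$$

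**Lemma 5.** *In the NO case, under every policy, $\sigma_L-1$ stochastically dominates a sum of $L$ independent copies of $D_N$. In the YES case, under some policy, it is stochastically dominated by a sum of $L$ independent copies of $D_Y$.*

*Proof.* Inactive nodes never become seeds, so no node beyond an unreached hub is active. The cascade that first reaches $h_{i-1}$ does so through earlier stages and has no seeds in $H_i$. It therefore continues to $h_i$ with conditional probability $q(\varnothing)$. The same holds for $i=1$ if $h_0$ is treated at time 0. Otherwise the process dies out.

In the NO case, consider any later step before $h_i$ is reached. The seeds in $H_i$ form a set $B$ with $|B|\le K+1$, and all other activity enters through $h_{i-1}$. Given any history, (2) bounds the probability of reaching $h_i$ by
$$q(B)\le\lambda\big(a+\zeta/(8m)-\eta\zeta^2/16\big)\le q_N.$$
So $\tau_i$ dominates $D_N$ conditionally on $\tau_1,\dots,\tau_{i-1}$. This proves the first claim.

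In the YES case, fix a cover of size at most $K$. While $h_{i-1}$ is the furthest hub reached, treat it together with a set $B\subseteq H_i$. Form $B$ from the active vertices of the cover, then add other active vertices in a fixed order until $|B|=K$ or none remain. Each $\tau_i$ is the same function of the coins of its own stage, starting with the cascade at time $\sigma_{i-1}$. The $\tau_i$ are therefore independent.

Condition on $\tau_i>j$, and let $I$ count the dead entry edges of stage $i$ in the most recent attempt. Given the history before that attempt, $I$ is a sum of $m$ independent indicators with means at most $\zeta$, and the attempt fails with probability at least $1/2$. Conditioning on its failure gives
$$\mathbb EI\le2\zeta m,\qquad\Pr(I>m/4)\le2\cdot2^m\zeta^{m/4}\le\zeta^2.$$
At most $I$ vertices of $H_i$ are inactive. Hence $u(B)\le3I$, and $|B|=K$ unless $I>m/4$. By (2),
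$$\Pr(\tau_i=j+1\mid\tau_i>j)\ge\lambda\big(a-\zeta^3/8-3\zeta^3/8-2\zeta^3\big)\ge q_Y.$$
Together with $q(\varnothing)\ge p_Y$, this proves the second claim. ∎

**The gap in one stage.** Let
$$\mu_\bullet=\sum_{j\ge0}\gamma^j\Pr(D_\bullet>j)=\frac{1-p_\bullet}{1-\gamma+\gamma q_\bullet}\in[1/2,\,2/\lambda].$$
Put $\Delta=q_Y-q_N=\lambda\eta\zeta^2/40$. Our choice of $\zeta$ gives $4\lambda\zeta^3=\gamma\Delta/2$, so
$$\mu_Y/\mu_N\le(1+4\lambda\zeta^3)(1-\gamma\Delta)\le1-\gamma\Delta/2.$$
Thus $\mu_N-\mu_Y\ge\kappa:=\gamma\Delta/4$, a positive constant that depends only on $\gamma$.

**Part (b).** Let $g_\bullet=\mathbb E\gamma^{D_\bullet}=1-(1-\gamma)\mu_\bullet$. Then $g_N/g_Y\le1-(1-\gamma)\kappa$ and $g_N\ge p_N\ge\lambda/2$. Take $L=\lceil\ln m\rceil$ and $N=n_0\lceil2/\lambda\rceil^L$. This gives $n=m^{O(1)}$ and $Ng_N^L\ge n_0$.

No leaf is active before time $\sigma_L$, and in expectation half are active at that time. By Lemma 5,
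$$\text{YES: }V^*_{\infty,\gamma}\ge\frac{\gamma Ng_Y^L}2,\qquad\text{NO: }V^*_{\infty,\gamma}\le\frac{n_0+Ng_N^L}{1-\gamma}\le\frac{2Ng_N^L}{1-\gamma}.$$
The quotient is $O(m^{-(1-\gamma)\kappa})$. For large $m$ this is at most $n^{-c_\gamma}/2$, for some $c_\gamma>0$.

**Parts (a) and (c).** Now $\gamma=1$, so $\mu_\bullet=\mathbb ED_\bullet$. Also $\mathbb ED_\bullet^2\le8/\lambda^2$. Put $\bar\mu=(\mu_Y+\mu_N)/2$ and $L=\lfloor(T-1)/\bar\mu\rfloor$.

In the YES case, Lemma 5 and Chebyshev's inequality give $\Pr(\sigma_L\le T)\ge1/2$ once $T$ exceeds an absolute constant.

For the NO case, a sum $S$ of independent nonnegative variables $D_i$ satisfies, for $x\ge0$,
$$\Pr(S\le\mathbb ES-x)\le\exp\Big(-\frac{x^2}{2\sum_i\mathbb ED_i^2}\Big).$$
This is the Chernoff bound obtained from $e^{-y}\le1-y+y^2/2$ for $y\ge0$. Taking $x=L\kappa/2-\bar\mu$ gives $\Pr(\sigma_L\le T)\le e^{-c'T}$ for large $T$, with an absolute constant $c'\in(0,1]$. Therefore
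$$\text{YES: }V^*_{T,1}\ge N/4,\qquad\text{NO: }V^*_{T,1}\le(T+1)\big(n_0+Ne^{-c'T}\big).$$
For (a), take $N=3^Tn_0$. The quotient is at most $8(T+1)e^{-c'T}$, which is at most $e^{-c'T/2}/2$ for large $T$. For (c), take $T=m$ and $N=n_0^{\lceil3/\varepsilon\rceil}$. Since $T+1\le n_0$, the quotient is $O(n^{-1+2\varepsilon/3})$. ∎

### A.2 Full Proof of Theorem 2

Fix $\rho\in(1-1/e,1)$. Given a family of subsets of a universe $\mathcal U$ and an integer $k$, it is NP-hard to distinguish the following cases (Feige, 1998, Section 5):

- **YES:** some $k$ sets cover $\mathcal U$.
- **NO:** any $k$ sets cover at most $\rho|\mathcal U|$ elements.

**Construction.** Let $0<\lambda<1-\rho$. Each stage $i\in\{1,\dots,L\}$ has a node for every set, a node for every element, and a hub $h_i$. Set nodes are retention arms, and all other nodes have $P_v\equiv0$. The arcs are as follows.

- Each set points to its elements with weight 1.
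- Each element points to $h_i$ with weight $\lambda/|\mathcal U|$.
- For $i<L$, the hub $h_i$ points to all sets of stage $i+1$ with weight 1.
- The hub $h_L$ points to $N$ leaves with weight 1.

The initial state consists of the sets of stage 1. Let $n_0$ count the nodes other than the $N$ leaves. Let $\sigma_i$ be the first time $h_i$ is active, now with $\sigma_0=0$, and let $\tau_i=\sigma_i-\sigma_{i-1}$. Note that $\tau_1\ge1$.

**Delay vectors.** Consider vectors $(\tau_1,\dots,\tau_L)$ with $\tau_1\ge1$ and sum at most $T$. Call a vector *spread* if it has $T$ nonzero entries. There are $C=\binom{L-1}{T-1}$ spread vectors, and each has $\sigma_L=T$. Every other vector has at most $T-2$ nonzero entries after the first. So there are $O_T(L^{T-2})$ other vectors, and none if $T=1$.

**YES case.** Always treat a cover in the furthest stage reached. Every attempt to cross a stage succeeds with probability
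$$p=1-(1-\lambda/|\mathcal U|)^{|\mathcal U|}\in[\lambda(1-\lambda),\lambda].$$
Each spread vector has probability $p^L(1-p)^{T-1}$. Hence
$$V^*_{T,\gamma}\ge N\gamma^TC\lambda^L(1-\lambda)^{L+T}.$$

**NO case.** The cascade that first reaches $h_{i-1}$ continues to $h_i$ with probability at most $\lambda$. In a later step, at most $\rho|\mathcal U|$ elements of stage $i$ are activated unless $h_{i-1}$ is activated again. The latter event has probability at most $\lambda$, and does not arise for $i=1$. Given any history, such a step therefore reaches $h_i$ with probability at most $\lambda(\rho+\lambda)$.

By successive conditioning, a vector with $j$ nonzero entries has probability at most $\lambda^L(\rho+\lambda)^j$ under every policy. Thus
$$V^*_{T,\gamma}\le(T+1)n_0+N\lambda^L\big[\gamma^TC(\rho+\lambda)^T+O_T(L^{T-2})\big].$$

**Parameters.** Choose, in order, $\rho$ close to $1-1/e$, then $L$ large, then $\lambda$ small, then $N/n_0$ large. All four are constants depending only on $T$, $\gamma$ and $\varepsilon$. They can be chosen so that the quotient of the two bounds is at most $(1-1/e)^T+\varepsilon/2$.

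Finally, replace weight 1 by $1-n^{-4}$, so that all weights lie in $(0,1)$. By a union bound over arcs and steps, every return changes by $O_T(1/n)$. ∎

### A.3 Relaxation and One-Step Rounding

Lemmas 6–9 require independence only between different steps. They therefore hold in the empirical model as well as the true one.

**Lemma 6 (Relaxation).** *For $b\ge1$, we have $\mathrm{LP}(b,\beta)\ge V^*_{T,\beta}$.*

*Proof.* Run a deterministic optimal policy. We define threads $\psi(t,v)$, determined by the coins before step $t$, such that $\psi(t,v)$ reaches $(t,v)$ whenever $v\in s_t$.

Set $\psi(t,v)=\varnothing$ if $t=0$ or $v\notin s_t$. When $w$ is treated at time $t$, *select* the thread obtained by appending $(t,w)$ to $\psi(t,w)$. For $v\in s_{t+1}$, let $w$ be the first seed of step $t$, in a fixed order, with a live path to $v$. Let $\psi(t+1,v)$ be the thread just selected for $w$ if $w$ was treated, and $\psi(t,w)$ otherwise.

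Under $\psi(t+1,v)$, the state and action of $w$ at time $t$ are at least their actual values. By monotonicity $w$ is still a seed, so this thread reaches $(t+1,v)$.

Set $x_\theta=1$ for selected threads and $y_{\psi(t,v),(t,v)}=1$ for $v\in s_t$. Set all other variables to zero. At most $k$ selected threads end at each time, so all loads are at most 1. Every nonempty $\psi(t,v)$ is selected, and so is every nonempty prefix of a selected thread. Hence nonempty unselected threads have zero loads, and (1) holds. The objective equals the return of the policy. ∎

**The rounding step.** Take a flow from state $s$ and a number $W\ge M_0$. Draw $k$ independent particles. Each equals node $v$ with probability $x_{(0,v)}/(kW)$ and is void otherwise. If $W=0$, all are void. Treat the set $A$ of nodes drawn.

For threads $\phi$ that use only times $\ge1$, and for $|z|\ge1$, define
$$x'_\phi=x_\phi+W\sum_i\frac{x_{(0,v_i)\phi}}{x_{(0,v_i)}},\qquad y'_{\phi,z}=y_{\phi,z}+W\sum_i\frac{y_{(0,v_i)\phi,z}}{x_{(0,v_i)}}.$$
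The sums run over the nonvoid particles $v_i$, with multiplicity. The thread $\phi$ may be empty in the second formula.

**Lemma 7 (One step).** *Given $\omega_0$ and the particles, $(x',y')$ is a flow for times $1,\dots,T$ from $s'=\Phi(s,A,\omega_0)$. Fix all coins and take expectations over the particles. For $|j|,|z|\ge1$, the new root loads satisfy*
$$\mathbb EM'_j=M_j,\qquad\operatorname{Var}M'_j\le WM_j,$$
*and, for every nonnegative nondecreasing function $F$ of the load vector,*
$$\mathbb E[M'_zF(M')]\le M_z\,\mathbb EF(M'+W\mathbf 1).\tag{3}$$

*Proof.* Constraint (1) for $\phi$ in the new flow is a nonnegative combination of the old constraints for $\phi$ and the threads $(0,v_i)\phi$. No variable acquires a dependence on later coins. The state at time 1 under $\phi$ or $(0,v_i)\phi$ is contained in $s'$. So if either thread reaches $z$ from $s$, then $\phi$ reaches $z$ from $s'$. Hence $(x',y')$ is a flow.

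Write $M'=M^\circ+\sum_{i=1}^k\xi_i$. Here $M^\circ$ is the contribution of threads with no treatment at time 0, and
$$\xi_{i,j}=W\,M_j((0,v_i))/x_{(0,v_i)},$$
with $\xi_i=0$ for a void particle. The vectors $\xi_i$ are independent. By (1), their entries lie in $[0,W]$, and $M_j((0,v))=0$ whenever $x_{(0,v)}=0$. Therefore
$$\sum_i\mathbb E\xi_{i,j}=\sum_vM_j((0,v))=M_j-M_j^\circ.$$
This gives the mean. The variance bound follows from $\xi_{i,j}^2\le W\xi_{i,j}$.

For (3), we have $F(M')\le F(M'-\xi_i+W\mathbf 1)$, and the right side is independent of $\xi_i$. Thus
$$\mathbb E[\xi_{i,z}F(M')]\le\mathbb E\xi_{i,z}\cdot\mathbb EF(M'+W\mathbf 1).$$
Sum over $i$ and add $M_z^\circ\,\mathbb EF(M')\le M_z^\circ\,\mathbb EF(M'+W\mathbf 1)$. ∎

### A.4 The Factors 2 and 5

**Lemma 8 (Integrality gap).** $\mathrm{LP}(1,\gamma/2)\le V^*_{T,\gamma}$.

*Proof.* Start with an optimal flow and apply the rounding step repeatedly. Let $M^{(t)}$ be the root loads after $t$ rounds, keeping the original time labels. At time $t$, use $W=M^{(t)}_t$, the current budget load.

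This controller treats at most $k$ nodes per step. It observes past coins but no future ones. Future coins are independent of the past, so backward induction bounds its return by $V^*_{T,\gamma}$.

Fix all coins. We claim that whenever $|z|,|j|\ge t$,
$$\mathbb EM^{(t)}_z=M_z,\qquad\mathbb E\big[M_z^{(t)}M_j^{(t)}\big]\le2^tM_z.$$
The identity follows from Lemma 7. The inequality holds at $t=0$ because $M_j\le1$. For the inductive step, apply (3) to the $j$-th coordinate function:
$$\mathbb E\big[M_z^{(t+1)}M_j^{(t+1)}\big]\le\mathbb E\big[M_z^{(t)}\big(M_j^{(t)}+M_t^{(t)}\big)\big]\le2^{t+1}M_z.$$

Now let $z=(t,v)$ with $M_z>0$. After $t$ rounds, only the empty thread contributes to $M_z^{(t)}$. So $M_z^{(t)}>0$ implies $v\in s_t$. By Cauchy–Schwarz,
$$\Pr(v\in s_t)\ge\frac{\big(\mathbb EM_z^{(t)}\big)^2}{\mathbb E\big[(M_z^{(t)})^2\big]}\ge2^{-t}M_z.$$
Multiply by $\gamma^tr(v)$, sum over $z$, and average over the coins. ∎

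Let $\Lambda_t(s)$ be the value of $\mathrm{LP}(2,\gamma/5)$ from state $s$ at time $t$, with the clock reset to 0. In particular, $\Lambda_T(s)=r(s)$.

**Lemma 9 (Solving again).** *For $t<T$, draw $A$ from an optimal flow for $\Lambda_t(s)$ with $W=1$. Then*
$$\Lambda_t(s)\le r(s)+\gamma\,\mathbb E\Lambda_{t+1}(\Phi(s,A,\omega_t)).$$

*Proof.* We may take $t=0$. Let $(x',y')$ be the flow of Lemma 7. Put $C_0=2$, and for $|j|\ge1$ put
$$C_j=\max\big\{C_{|j|-1},\ M'_j/2^{|j|-1}\big\},$$
where $C_{|j|-1}$ belongs to the budget index $|j|-1$. Define
$$x''_\phi=x'_\phi/C_{t(\phi)},\qquad y''_{\phi,z}=y'_{\phi,z}/C_z.$$
Each $C_j$ depends only on the particles and the coins before step $|j|$, so these variables have the required dependence.

We have $M''_j(\phi)=M'_j(\phi)/C_j$. For nonempty $\phi$, this load vanishes unless $|j|>t(\phi)$, and in that case $C_j\ge C_{t(\phi)}$. So (1) is preserved. Also $M''_j\le2^{|j|-1}$. Hence $(x'',y'')$ is feasible for $\Lambda_1(s')$.

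Fix all coins and a reward index $z$ with $|z|\ge1$. Let $J$ consist of $z$ and the budget indices $1,\dots,|z|-1$. Then $C_z=F(M')$, where
$$F(X)=\max\Big\{2,\ \max_{j\in J}X_j/2^{|j|-1}\Big\}.$$
Since $M_j\le2^{|j|}$,
$$F(M'+\mathbf 1)\le2+\Bigg(\sum_{j\in J}\frac{(1+M'_j-M_j)^2}{4^{|j|-1}}\Bigg)^{1/2}.$$
Lemma 7 gives $\mathbb E(1+M'_j-M_j)^2\le1+2^{|j|}$. The indices in $J$ have distinct times, so by Jensen's inequality,
$$\mathbb EF(M'+\mathbf 1)\le2+\Bigg(\sum_{\ell\ge1}\frac{1+2^\ell}{4^{\ell-1}}\Bigg)^{1/2}=2+\sqrt{16/3}<5.$$
By (3), $\mathbb E[M'_zC_z]\le5M_z$. Cauchy–Schwarz gives $M_z^2\le\mathbb E[M'_z/C_z]\,\mathbb E[M'_zC_z]$, and hence $\mathbb EM''_z\ge M_z/5$.

The time-0 part of the objective is at most $r(s)$. Averaging over the coins now gives
$$\Lambda_0(s)-r(s)\le\sum_{\ell\ge1,\,v}(\gamma/5)^\ell r(v)\cdot5\,\mathbb EM''_{(\ell,v)}\le\gamma\,\mathbb E\Lambda_1(s').\qquad∎$$

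### A.5 Full Proof of Theorem 3

Draw $S=O\big(T^4\delta^{-2}(n+\log(T/\delta))\big)$ independent coin vectors for each step. Hats denote quantities in the resulting empirical model.

For each $t<T$, consider four functions $f$ of the state at time $t+1$. They are $\hat\Lambda_{t+1}$ and the empirical optimal values-to-go at discounts $\gamma$, $\gamma/2$ and $\gamma/5$. Each takes values in $[0,(T+1)R]$. Each depends only on the samples of later steps, so it is independent of the samples of step $t$.

There are at most $4^n$ pairs $(s,A)$. By Hoeffding's inequality and a union bound, with probability at least $1-\delta/(2T+2)$,
$$\big|\hat{\mathbb E}f(\Phi(s,A,\omega_t))-\mathbb Ef(\Phi(s,A,\omega_t))\big|\le\frac{\delta R}{4T}\quad\text{for all }t,f,s,A.\tag{4}$$
On this event, backward induction shows that the empirical and true optimal values differ by at most $\delta R/4$ at each of the three discounts.

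**Part (a).** Output $\widehat{\mathrm{LP}}(1,\gamma/2)$. By Lemmas 6 and 8, it lies between $\hat V^*_{T,\gamma/2}$ and $\hat V^*_{T,\gamma}$. On the event (4), this proves the claim.

**Part (b).** Fix samples that satisfy (4). By Lemma 9, the action of Algorithm 1 at any state $s$ satisfies
$$\hat\Lambda_t(s)\le r(s)+\gamma\,\mathbb E\hat\Lambda_{t+1}(s_{t+1})+\frac{\delta R}{4T},$$
where the expectation uses the true dynamics. Iterating this inequality and applying Lemma 6, the return is at least
$$\hat\Lambda_0(s_0)-\delta R/4\ \ge\ \hat V^*_{T,\gamma/5}-\delta R/4\ \ge\ V^*_{T,\gamma/5}-\delta R/2.$$
Failure of (4) costs at most another $\delta R/2$ in expectation.

**Running time.** There are $(n+1)^T$ threads and $S^T$ empirical outcomes. Whether a thread reaches an index is decided by simulation. Each linear program therefore has size $(nT/\delta)^{O(T)}$, and each algorithm solves at most $T$ of them. ∎
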